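# On Kamke Conditions and the Increasing Convex Order for Diffusions without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual sufficient conditions for comparing multidimensional diffusions in the increasing convex order require convex coefficients. This paper determines how far these conditions can be relaxed if the dominating process is given a head start. We consider uniformly elliptic diffusions on a bounded time interval, with coefficients that are bounded together with their first two derivatives. A head start of order $\varepsilon\sqrt t$ yields the order at time $t$, for all noise intensities $\varepsilon\le1$, if and only if the drifts satisfy the Kamke conditions and the diffusion matrices satisfy a copositive version of them. No convexity is involved. Examples show that the rate $\varepsilon\sqrt t$ is optimal, and that for coefficients of class $C^{1,\alpha}$ with $\alpha<1$ every head start can fail. The result is applied to truncated chemical Langevin equations.

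## I. Introduction

A deterministic system preserves the componentwise order exactly when it satisfies the Kamke conditions. Sootla [1] showed that it propagates the increasing convex order (the $\mathcal F_{\rm icx}$-order) exactly when its vector field is also convex. For diffusions, preservation of the increasing order (the $\mathcal F_{\rm d}$-order) is characterised in [2], [3]. As observed in [1], that characterisation excludes almost all diffusion models of reaction networks. This motivates the sufficient conditions for the $\mathcal F_{\rm icx}$-order in [1, Proposition 3], which ask for a convex monotone drift and an increasing convex noise coefficient.

Comparisons of this kind go back to Hajek [4], and recent scalar results can be found in [5], [6]. In several dimensions, the method of Bergenthum and Rüschendorf [7] needs a semidefinite ordering of the diffusion matrices and a process that preserves convexity. The latter property is very restrictive [8], [9]. On the necessary side, Müller [10] showed that the covariance difference of two $\mathcal F_{\rm icx}$-ordered Gaussian vectors is copositive.

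We ask which assumptions are really needed when the initial states are separated by a distance comparable to the noise. Consider

$$
\begin{aligned}
dX&=f_1(X)\,dt+\varepsilon\,\sigma_1(X)\,dW, & X(0)&=x,\\
dY&=f_2(Y)\,dt+\varepsilon\,\sigma_2(Y)\,dW, & Y(0)&=y,
\end{aligned}\tag{1}
$$

where $\sigma_k=c_k^{1/2}$. The $c_k$ are uniformly elliptic, and $f_k,c_k$ are bounded together with their first two derivatives. Theorem 1 gives a necessary and sufficient infinitesimal condition for the existence, for each $T$, of a constant $K$ such that

$$
y\succeq x+K\varepsilon\sqrt t\,\mathbf 1\quad\Longrightarrow\quad X(t)\leqq_{\rm icx}Y(t),\qquad 0<\varepsilon\le1,\ 0<t\le T .
$$

For a single diffusion the condition says that the drift is monotone and that each $\partial c/\partial x_k$ is copositive after its $k$-th row and column are deleted.

Theorem 2 shows that this result cannot be improved in three directions:

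- The head start cannot be $o(\varepsilon\sqrt t)$.
- The smoothness cannot be lowered to $C^{1,\alpha}$ for any $\alpha<1$.
- The order cannot be strengthened to the $\mathcal F_{\rm d}$-order.

The conclusion is a comparison of laws. Unlike propagation in the sense of [1], it does not assert convexity of expectations in the initial state.

Comparing large deviation rates in order to obtain stochastic dominance is an idea known for random walks [11], [12]. The Freidlin–Wentzell asymptotics [13] do not suffice here, since the order involves events of arbitrarily small probability at a fixed $\varepsilon$. We use instead two bounds that are uniform over all tails (Proposition 2). They are in the spirit of the heat kernel estimates in [14], [15], and their proofs borrow Calabi's support function argument [16] and the change of measure along an optimal path.

As an application, consider the chemical Langevin equation, truncated outside a box, of a network with positive increasing rates and a stoichiometry matrix of full rank. It satisfies our condition as soon as the rate equation is monotone.

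*Notation.* We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $x\ll y$ if all these inequalities are strict. The vector of ones is $\mathbf 1$, the Euclidean norm is $|\cdot|$, and $x_+$, $x_-$ are the componentwise positive and negative parts. A symmetric matrix $D$ is copositive if $p^TDp\ge0$ for all $p\succeq0$. An upper set is a Borel set $U$ such that $z\in U$ and $z\preceq z'$ imply $z'\in U$. The flow of $\dot x=f(x)$ is $\phi_f(t;x)$.

## II. Preliminaries

### 1) Orders and Diffusions

We write $X\leqq_{\rm d}Y$ (resp. $X\leqq_{\rm icx}Y$) if $\mathbb E g(X)\le\mathbb E g(Y)$ for all increasing (resp. increasing convex) $g:\mathbb R^n\to\mathbb R$ for which the expectations exist. Smooth test functions, as used in [1], generate the same orders [17].

**Definition 1.** A pair $(f,c)$ on $\mathbb R^n$, with $c$ symmetric, is *regular* with constant $\Lambda$ if $f$ and $c$ are $C^2$, they and their derivatives up to order two are bounded by $\Lambda$, and $c(x)-\Lambda^{-1}I$ is positive semidefinite for all $x$.

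In this case $\sigma=c^{1/2}$ is bounded and Lipschitz. The solutions of (1) are denoted by $X^\varepsilon(t,x)$ and $Y^\varepsilon(t,y)$. Indices are dropped when only one pair is involved. Unless stated otherwise, $C,C_0,C_1,\dots$ are positive constants depending only on $n$, $\Lambda$ and the horizon $T$, and $C$ may change from line to line.

**Definition 2.** The pairs $(f_1,c_1)$, $(f_2,c_2)$ satisfy the *copositive Kamke conditions* if

$$
p^Tf_1(x)\le p^Tf_2(y),\qquad p^Tc_1(x)p\le p^Tc_2(y)p \tag{2}
$$

whenever $x\preceq y$, $p\succeq0$ and $p^Tx=p^Ty$.

The first inequality is the classical Kamke condition. Let $H(x,p)=p^Tf(x)+\frac12p^Tc(x)p$. By scaling $p$, Definition 2 is equivalent to $H_1(x,p)\le H_2(y,p)$ for all such $x,y,p$.

### 2) The Action

For a regular pair let $\ell(x,v)=\frac12(v-f(x))^Tc(x)^{-1}(v-f(x))$, and define $d\ge0$ by

$$
\tfrac12d(t,x,z)^2=\inf\int_0^t\ell(\gamma,\dot\gamma)\,ds .
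$$

The infimum is over absolutely continuous paths from $x$ to $z$. Thus $d$ is the least $L^2$ norm of a control $u$ steering $\dot\gamma=f(\gamma)+\sigma(\gamma)u$ from $x$ to $z$ in time $t$. Differentiation gives

$$
|\ell_{vv}|\le C,\qquad|\ell_{xv}|\le C(1+|v|),\qquad|\ell_{xx}|\le C(1+|v|)^2. \tag{3}
$$

We use the following classical facts (see [18] and [19], respectively).

**Proposition 1.** Let $(f,c)$ be regular.

1. The function $d$ is continuous for $t>0$, and the infimum is attained. Every minimiser $\gamma$ is $C^2$, and with $p=\ell_v(\gamma,\dot\gamma)$ it satisfies
$$\dot\gamma=f+cp,\qquad \dot p_k=-p^T\partial_kf-\tfrac12p^T(\partial_kc)p .$$
The first variation of its action in a piecewise $C^1$ direction $\eta$ is $p(t)^T\eta(t)-p(0)^T\eta(0)$.
2. For smooth compactly supported $g$, the function $h(s,z)=\mathbb Eg(X^\varepsilon(t-s,z))$ is continuous on $[0,t]\times\mathbb R^n$. For $s<t$ it is a classical solution of $\partial_sh+f^T\nabla h+\frac{\varepsilon^2}{2}\operatorname{tr}(c\nabla^2h)=0$.

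## III. Comparison in the Deterministic Setting

The constants in the first lemma do not depend on $d$. This is what later gives uniformity over all tails.

**Lemma 1.** Let $(f,c)$ be regular, $0<t\le2T$ and $d=d(t,x,z)$.

1. Along every minimiser, $d/(C\sqrt t)\le|p(s)|\le Cd/\sqrt t$ for all $s\in[0,t]$.
2. $d\ge|z-\phi_f(t;x)|/(C\sqrt t)$.
3. $|d(t,x',z')-d|\le C(|x'-x|+|z'-z|)/\sqrt t$ for all $x',z'$.
4. For every $a>0$ there is $x'$ with $|x'-x|\le a$ and $d(t,x',z)\le\big(d-a/(C\sqrt t)\big)_+$.

*Proof.* 1) Let $q=p^Tc(\gamma)p=2\ell(\gamma,\dot\gamma)$. When $q$ is differentiated, the terms cubic in $p$ cancel, leaving

$$
\dot q=\sum_k\Big(f_k\,p^T(\partial_kc)p-2(cp)_k\,p^T\partial_kf\Big).
$$

Hence $|\dot q|\le Cq$. The claim follows because $\int_0^tq\,ds=d^2$.

2) Apply Gronwall's inequality to $\dot\gamma=f(\gamma)+cp$ and use 1).

3) Perturb a minimiser by affine functions of time. At each point where $d>0$, this produces a $C^1$ function of $(x,z)$ that touches $d(t,\cdot,\cdot)$ from above and has gradient $(-p(0),p(t))/d$. By 1), the upper Dini derivatives of $d$ in unit directions are at most $C/\sqrt t$ wherever $d>0$. Since $d$ is continuous and nonnegative, the claim follows by integrating along a segment, starting from the last zero of $d$ if there is one.

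4) By 1), there is $\beta=1/(C\sqrt t)$ such that $|p(0)|/d\ge2\beta$ for every minimiser with $d>0$. Let $x'$ minimise $d(t,x',z)+\beta|x'-x|$ over the ball $|x'-x|\le a$. If $d(t,x',z)=0$, we are done. Otherwise, moving $x'$ in the direction of the corresponding $p(0)$ decreases $d$ at rate at least $2\beta$. Hence $x'$ lies on the boundary, and $d(t,x',z)+\beta a\le d$. ∎

Next we show that the second control system can stay above the first at no extra cost. The feedback is the extremal aiming rule of Krasovskii and Subbotin [20].

**Lemma 2.** Let two regular pairs satisfy the copositive Kamke conditions, and let $x\preceq y$ and $0<t\le T$. For every $z$ there is $z'\succeq z$ with $d_2(t,y,z')\le d_1(t,x,z)$.

*Proof.* Let $\gamma$ be a minimiser for $d_1(t,x,z)$, and write $\dot\gamma=f_1(\gamma)+\sigma_1(\gamma)u$. For $\delta>0$ solve

$$
\dot\psi=f_2(\psi)+\sigma_2(\psi)v,\qquad\psi(0)=y,\qquad v=\frac{|u|\,\sigma_2(\psi)e}{|\sigma_2(\psi)e|+\delta},\qquad e=(\gamma-\psi)_+ .
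$$

Since $|v|\le|u|$, we have $d_2(t,y,\psi(t))\le d_1(t,x,z)$.

Observe that $\gamma\preceq\psi+e$ and $e^T\gamma=e^T(\psi+e)$. So (2) applies at the points $\gamma$ and $\psi+e$ with $p=e$, and

$$
\begin{aligned}
\frac{d}{ds}\frac{|e|^2}{2}
&\le e^T\big(f_1(\gamma)-f_2(\psi)\big)+|u|\big(|\sigma_1(\gamma)e|-|\sigma_2(\psi)e|+\delta\big)\\
&\le e^T\big(f_2(\psi+e)-f_2(\psi)\big)+|u|\big(|\sigma_2(\psi+e)e|-|\sigma_2(\psi)e|+\delta\big)\\
&\le C(1+|u|)|e|^2+\delta|u| .
\end{aligned}
$$

As $e(0)=0$, Gronwall's inequality gives $e(t)\to0$ as $\delta\to0$. The points $\psi(t)$ remain bounded, and any limit point can serve as $z'$. ∎

## IV. Comparison of Diffusion Processes

**Proposition 2.** Let $(f,c)$ be regular, $0<\varepsilon\le1$, $0<t\le T$ and $X=X^\varepsilon(t,x)$. For all $r\ge0$,

$$
\mathbb P\big(d(t,x,X)\ge\varepsilon r\big)\le e^{-r^2/2+C(1+r)}, \tag{4}
$$

$$
\mathbb P(X\succeq z)\ge e^{-r^2/2-C(1+r)}\quad\text{whenever } d(t,x,z)\le\varepsilon r. \tag{5}
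$$

*Proof of (4).* We may assume that $r\ge1$ and that $r$ exceeds any fixed constant. To avoid the singularity of $d$ at time zero, set

$$
\tau=t/r,\qquad\bar x=\phi_f(-\tau;x),\qquad D(s,z)=d(s+\tau,\bar x,z).
$$

Then $D(0,x)=0$. By Lemma 1(1) and Gronwall's inequality, a minimiser for $D(t,z)$ is within $C\tau D(t,z)/\sqrt t$ of $x$ at time $\tau$. Lemma 1(3) then gives $d(t,x,z)\le(1+C_0/r)D(t,z)$. Hence the event in (4) implies $X\in G$, where

$$
G=\{z:D(t,z)>\varepsilon\rho\},\qquad\rho=r-C_0>0 .
$$

Take a smooth $g$ with $0\le g\le1$ and compact support in $G$, and let $h$ be as in Proposition 1. With a constant $C_1$ chosen below, define

$$
\beta(s)=\frac1{s+\tau}+\frac{\varepsilon r}{\sqrt{s+\tau}},\qquad
\Psi(s,z)=\exp\Big(\frac{D(s,z)^2}{2\varepsilon^2}-\frac{\rho^2}2+C_1\int_s^t\beta\Big).
$$

We claim that $h\le\Psi$ on $[0,t]\times\mathbb R^n$. This holds at $s=t$, and $\Psi\to\infty$ as $|z|\to\infty$ by Lemma 1(2). So if the claim fails, $h-\Psi$ has a positive maximum at some $(s_0,z_0)$ with $s_0<t$. At this point $\Psi<1$, and hence $D(s_0,z_0)<\varepsilon r$.

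Let $\gamma$ be a minimiser for $D(s_0,z_0)$, let $p$ be its final momentum, and put

$$
1/\theta=1/(s_0+\tau)+|p| .
$$

Lemma 1(1) gives $1/\theta\le C\beta(s_0)$, and $1+|\dot\gamma|\le C/\theta$ along the whole path.

Add $\lambda(s)(z-z_0)$ to $\gamma$, where $\lambda$ rises linearly from $0$ to $1$ during the last $\theta$ units of time and vanishes before. The action of the new path is a $C^2$ function of $z$ that touches $D(s_0,\cdot)^2/2$ from above at $z_0$. Its gradient there is $p$, and by (3) its Hessian has norm at most $\theta\cdot C/\theta^2$. Maximality in $z$ therefore gives, at $(s_0,z_0)$,

$$
\nabla h=\frac{\Psi p}{\varepsilon^2},\qquad
\frac{\varepsilon^2}2\operatorname{tr}(c\nabla^2h)\le\Psi\Big(\frac{p^Tcp}{2\varepsilon^2}+C_2\beta(s_0)\Big), \tag{6}
$$

where $C_2$ does not depend on $C_1$.

Now prolong $\gamma$ with the constant velocity $f(z_0)+c(z_0)p$. Its action grows at the initial rate $p^Tcp/2$. Maximality along this prolongation gives

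$$
\partial_sh+(f+cp)^T\nabla h\le\Psi\Big(\frac{p^Tcp}{2\varepsilon^2}-C_1\beta(s_0)\Big). \tag{7}
$$

Since $(cp)^T\nabla h=\Psi p^Tcp/\varepsilon^2$, adding (6) and (7) and using the equation for $h$ yields $0\le(C_2-C_1)\beta(s_0)\Psi$. The choice $C_1=2C_2$ gives a contradiction and proves the claim.

Let $g$ increase to the indicator of the open set $G$. Then $\mathbb P(X\in G)\le\Psi(0,x)$. As $\int_0^t\beta\le\log(1+r)+2r\sqrt{2T}$, inequality (4) follows.

*Proof of (5).* It suffices to show, with $r=d(t,x,z)/\varepsilon$, that

$$
\mathbb P\big(|X-z|\le C_3\varepsilon\sqrt t\big)\ge e^{-r^2/2-C(1+r)} . \tag{8}
$$

Indeed, replacing $z$ by $z+C_3\varepsilon\sqrt t\,\mathbf 1$ changes $r$ by at most a constant, by Lemma 1(3).

Let $\gamma$ be a minimiser, and put $\nu=\varepsilon r/\sqrt t$ and $1/\theta=1/t+\nu$. Then

$$
|p|\le C\nu,\qquad1+\nu+|\dot\gamma|\le C/\theta,\qquad t/\theta\le C(1+r).
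$$

With a Brownian motion $B$, solve

$$
dZ=-\frac Z\theta\,ds+\varepsilon\sigma(\gamma+Z)\,dB,\qquad Z_0=0 .
$$

Since $Z_s=\varepsilon\int_0^se^{-(s-s')/\theta}\sigma\,dB_{s'}$, we have $\mathbb E|Z_s|^2\le C\varepsilon^2\theta$ and $\mathbb E|Z_s|^4\le C\varepsilon^4\theta^2$. Let

$$
u=\varepsilon^{-1}\sigma(\gamma+Z)^{-1}\big(\dot\gamma-Z/\theta-f(\gamma+Z)\big),\qquad
\Xi=\int_0^tu^TdB+\frac12\int_0^t|u|^2ds .
$$

The process $u$ grows at most linearly in $Z$, and $\sigma$ is bounded. So Girsanov's theorem gives $\mathbb P(X\in A)=\mathbb E[e^{-\Xi};\,z+Z_t\in A]$ for Borel sets $A$. By Taylor's formula and (3),

$$
\frac{\varepsilon^2|u|^2}2=\ell(\gamma+Z,\dot\gamma-Z/\theta)=\ell(\gamma,\dot\gamma)+w^TZ+R,\qquad|R|\le\frac{C(1+|Z|)^2|Z|^2}{\theta^2}.
$$

Here $w=\dot p-p/\theta$ is deterministic and $|w|\le C\nu/\theta$.

The moment bounds give $\mathbb E\int_0^t|R|\,ds\le C\varepsilon^2t/\theta\le C\varepsilon^2(1+r)$. For the linear term, the stochastic Fubini theorem gives

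$$
\int_0^tw^TZ\,ds=\varepsilon\int_0^t\tilde w^T\sigma\,dB,\qquad\tilde w(s')=\int_{s'}^te^{-(s-s')/\theta}w(s)\,ds .
$$

As $|\tilde w|\le C\nu$, this term has $L^1$ norm at most $C\varepsilon\nu\sqrt t=C\varepsilon^2r$. Therefore

$$
\mathbb E\Big|\frac12\int_0^t|u|^2ds-\frac{r^2}2\Big|\le C(1+r).
$$

The Itô isometry now gives $\mathbb E|\Xi-r^2/2|\le C(1+r)$. By Markov's inequality and $\theta\le t$, with probability at least $1/2$ we have both $|Z_t|\le C_3\varepsilon\sqrt t$ and $\Xi\le r^2/2+C(1+r)$. This proves (8). ∎

Necessity of the Kamke conditions will follow from exponential test functions.

**Lemma 3.** Let $(f,c)$ be regular and $p\in\mathbb R^n$. There is $C_p$ such that, for all $x$ and all $\varepsilon,t\in(0,1]$,

$$
\Big|\varepsilon^2\log\mathbb E\,e^{p^TX^\varepsilon(t,x)/\varepsilon^2}-p^Tx-tH(x,p)\Big|\le C_p(t^2+\varepsilon^2).
$$

*Proof.* The process $\exp\big(\varepsilon^{-2}[p^T(X_t-x)-\int_0^tH(X_s,p)ds]\big)$ is a martingale, and it defines a measure $\mathbb Q$. Under $\mathbb Q$ we have $X_s=x+\int_0^s(f+cp)+\varepsilon M_s$, where the martingale $M$ has a bounded diffusion matrix. The expression inside the absolute value equals $\varepsilon^2\log\mathbb E_{\mathbb Q}e^{J}$, where

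$$
|J|=\varepsilon^{-2}\Big|\int_0^t\big(H(X_s,p)-H(x,p)\big)ds\Big|\le\frac{C_pt^2}{\varepsilon^2}+\frac{C_p}\varepsilon\int_0^t|M_s|\,ds .
$$

Since $\mathbb E_{\mathbb Q}e^{\lambda|M_s|}\le2^ne^{C\lambda^2s}$, Jensen's inequality in the time variable gives $\mathbb E_{\mathbb Q}e^{|J|}\le2^ne^{C_pt^2/\varepsilon^2}$ after enlarging $C_p$. Finally, $|\log\mathbb E_{\mathbb Q}e^J|\le\log\mathbb E_{\mathbb Q}e^{|J|}$. ∎

**Theorem 1.** Let $(f_1,c_1)$ and $(f_2,c_2)$ be regular with constant $\Lambda$. Then statements 1)–4) are equivalent.

1. The copositive Kamke conditions hold.
2. For every $T$ there is $K$ such that $X^\varepsilon(t,x)\leqq_{\rm icx}Y^\varepsilon(t,y)$ whenever
$$0<\varepsilon\le1,\qquad0<t\le T,\qquad y\succeq x+K\varepsilon\sqrt t\,\mathbf 1. \tag{9}$$
3. For every $T$ there is $K$ such that, under (9), every upper set $U$ satisfies
$$\mathbb P(Y^\varepsilon(t,y)\in U)\ge\min\{\mathbb P(X^\varepsilon(t,x)\in U),\,1/2\}.$$
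4. For all $x\ll y$ and $t>0$, we have $X^\varepsilon(t,x)\leqq_{\rm icx}Y^\varepsilon(t,y)$ for all sufficiently small $\varepsilon$.

In 2) and 3), $K$ can be chosen to depend only on $n$, $\Lambda$ and $T$.

*Proof.* 1) ⇒ 3). Assume (9), with $K$ to be chosen large. Write $X,Y$ for the two random vectors, and let $\hat x=\phi_{f_1}(t;x)$ and $\hat y=\phi_{f_2}(t;y)$.

Every $x'$ with $|x'-x|\le K\varepsilon\sqrt t$ satisfies $x'\preceq y$. By Lemmas 1(4) and 2, for every $z$ there is $z'\succeq z$ with

$$
d_2(t,y,z')\le\big(d_1(t,x,z)-\varepsilon K/C\big)_+ . \tag{10}
$$

Put $b=K\varepsilon\sqrt t/C_4$ and $z_0=\hat x+b\mathbf 1$. By Lemma 1(3), we can fix $C_4$, independently of $K$, so that the right side of (10) vanishes at $z=\hat x+2b\mathbf 1$. For this $z$, Lemma 1(2) forces $z'=\hat y$. Hence $\hat y\succeq z_0+b\mathbf 1$, and so

$$
Y\succeq z_0+\big(b-|Y-\hat y|\big)\mathbf 1,\qquad\mathbb E|Y-\hat y|\le C\varepsilon\sqrt t\le b/2 . \tag{11}
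$$

The bound on the expectation uses Gronwall's inequality and a large $K$.

If $z_0\in U$, then (11) and Markov's inequality give $\mathbb P(Y\in U)\ge1/2$.

Now let $U$ be nonempty with $z_0\notin U$, and put $r=\inf_{z\in U}d_1(t,x,z)/\varepsilon$. No point of $U$ lies below $z_0$, so $|z-\hat x|\ge b$ on $U$. By Lemma 1(2), $r\ge\kappa$ for some $\kappa=K/C$. We take $\kappa$ no larger than the quantity $K/C$ in (10). Apply (4) to $X$, and apply (5) to $Y$ at the points $z'$ supplied by (10) for $z\in U$. This gives

$$
\mathbb P(X\in U)\le e^{-r^2/2+C(1+r)},\qquad\mathbb P(Y\in U)\ge e^{-(r-\kappa)^2/2-C(1+r)} .
$$

Since $r\ge\kappa$, the second exponent exceeds the first by at least $\kappa r/2-2C(1+r)$. For large $K$ this is at least $\log2$, for all $r\ge\kappa$ simultaneously. Thus

$$
\mathbb P(X\in U)\le\tfrac12\,\mathbb P(Y\in U)\quad\text{for every upper set }U\not\ni z_0 . \tag{12}
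$$

1) ⇒ 2). Keep the same $K$. Let $g$ be increasing and convex, normalised by $g(z_0)=0$. Integrating (12) over the sets $\{g>s\}$, $s\ge0$, gives

$$
\mathbb Eg(X)\le\mathbb Eg(X)_+\le\tfrac12\,\mathbb Eg(Y)_+ .
$$

Let $\xi\succeq0$ be a subgradient of $g$ at $z_0$. By (11), $g(Y)\ge\xi^T\mathbf 1\,(b-|Y-\hat y|)$, whence

$$
\mathbb Eg(Y)_-\le\tfrac b2\,\xi^T\mathbf 1\le\mathbb Eg(Y).
$$

It follows that $\mathbb Eg(Y)_+\le2\,\mathbb Eg(Y)$, and therefore $\mathbb Eg(X)\le\mathbb Eg(Y)$.

2) ⇒ 4). This is immediate.

3) or 4) ⇒ 1). Let $x,y,p$ be as in Definition 2, and fix $\delta>0$ and $t\le1$. The function $g(z)=e^{p^Tz/\varepsilon^2}$ is positive, increasing and convex. Either statement gives

$$
\mathbb Eg(X^\varepsilon(t,x))\le2\,\mathbb Eg(Y^\varepsilon(t,y+\delta\mathbf 1))
$$

for small $\varepsilon$. Apply Lemma 3, and let first $\varepsilon$ and then $\delta$ tend to zero. Since $p^Tx=p^Ty$, we obtain $tH_1(x,p)\le tH_2(y,p)+2C_pt^2$. Dividing by $t$ and letting $t\to0$ proves 1). ∎

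**Corollary 1.** Let both pairs equal the regular pair $(f,c)$. The statements of Theorem 1 hold if and only if, for all $x$ and $k$, we have $\partial_kf_i(x)\ge0$ for $i\ne k$ and the matrix $(\partial_kc_{ij}(x))_{i,j\ne k}$ is copositive.

*Proof.* For necessity, take $p_k=0$ in (2) and let $y$ approach $x$ along the $k$-th axis. For sufficiency, integrate along the segment from $x$ to $y$, noting that $p_k=0$ whenever $y_k>x_k$. ∎

## V. Limits of the Comparison

**Theorem 2.**

1. *(Head start.)* There is a regular pair $(0,c)$ on $\mathbb R^3$ satisfying the conditions of Corollary 1 with the following property. For all $\varepsilon,t>0$, the relation $X^\varepsilon(t,x)\leqq_{\rm icx}X^\varepsilon(t,y)$ fails for some $x,y$ with $y\succeq x+\frac14\varepsilon\sqrt t\,\mathbf 1$.
2. *(Smoothness.)* For every $\alpha\in(0,1)$ there are bounded, uniformly elliptic $c_1,c_2$ on $\mathbb R^2$, with bounded $\alpha$-Hölder first derivatives, such that $c_2-c_1$ is positive semidefinite and $(0,c_1)$, $(0,c_2)$ satisfy the copositive Kamke conditions. Yet $X^\varepsilon(t,0)\leqq_{\rm icx}Y^\varepsilon(t,y)$ fails for every $y\in\mathbb R^2$ and all $\varepsilon,t>0$.
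3. *(Order.)* If two regular pairs satisfy statement 4) of Theorem 1 with $\leqq_{\rm d}$ in place of $\leqq_{\rm icx}$, then $c_1=c_2$, and the $(i,j)$ entry of this matrix depends only on $x_i$ and $x_j$.

*Proof.* 1) Let $c$ have unit diagonal, with $c_{12}(x)=\frac12\tanh x_3$ and $c_{13}=c_{23}=0$. The pair is regular. Every $\partial_kc$ has nonnegative entries, so Corollary 1 applies.

Start the process at $(a,a,N)$. Given the path of $X_3$, the difference $X_1-X_2$ is a centred Gaussian variable with variance $2\varepsilon^2\int_0^t(1-c_{12})\,ds$. Hence

$$
\mathbb E\max(X_1,X_2)=a+\frac{\varepsilon}{\sqrt\pi}\,\mathbb E\Big(\int_0^t(1-c_{12})\,ds\Big)^{1/2}.
$$

Take $x=(0,0,-N)$ and $y=(a,a,N)$ with $a=\varepsilon\sqrt t/4$. As $N\to\infty$, the two expectations tend to $\varepsilon\sqrt t\sqrt{3/(2\pi)}$ and $\varepsilon\sqrt t\,\big(\frac14+\sqrt{1/(2\pi)}\big)$. The first is larger, so the order fails for large $N$.

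2) Choose an even function $w:\mathbb R\to[0,1]$ that is smooth away from zero, increasing on $[0,\infty)$, constant outside $[-1,1]$, and equal to $|z|^{1+\alpha}$ on $[-\frac12,\frac12]$. Put

$$
c_k(x)=\frac{2-w(x_1-x_2)}4\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac{m_k^2}4\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
$$

where $m_1=1$ and $m_2\ge2$ is chosen below. Clearly $c_2-c_1$ is positive semidefinite. This gives (2) when $p\gg0$, since then $x=y$. If $p$ has a single nonzero entry, (2) holds because the diagonal entries of $c_1$ are at most $3/4$ and those of $c_2$ are at least $5/4$.

For the $k$-th process, the difference of the coordinates is $z+\varepsilon m_kB_s$, where $z$ is its initial value. The sum $S$ of the coordinates is driven by a Brownian motion independent of $B$. For $\lambda>0$ and $\mu=\lambda^2\varepsilon^2/2$ we thus have

$$
\mathbb Ee^{\lambda S_t}=e^{\lambda S_0+2\mu t}M_k(z),\qquad M_k(z)=\mathbb E\exp\Big(-\mu\int_0^tw(z+\varepsilon m_kB_s)\,ds\Big). \tag{13}
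$$

Define $h_k$ by $\mu h_k(\varepsilon m_k\sqrt{h_k})^{1+\alpha}=1$, and let $\lambda$ be so large that $\varepsilon m_k\sqrt{h_k}\le\frac12$. Then $\mu w(\zeta)\le1/h_k$ for $|\zeta|\le\varepsilon m_k\sqrt{h_k}$, and $\mu w(\zeta)\ge1/h_k$ otherwise.

The event $\max_{s\le t}|B_s|\le\sqrt{h_1}$ has probability at least $e^{-\pi^2t/(8h_1)}$. This follows by stopping the martingale $e^{\pi^2s/(8h_1)}\cos\big(\pi B_s/(2\sqrt{h_1})\big)$. Consequently

$$
M_1(0)\ge e^{-3t/h_1}. \tag{14}
$$

Let $J$ be the fraction of $[0,h_2]$ during which $|z+\varepsilon m_2B_s|\ge\varepsilon m_2\sqrt{h_2}$. Among intervals of a given length, the centred one has the largest Gaussian measure. So, for every $z$,

$$
\mathbb EJ\ge2j,\qquad j:=\tfrac12\int_0^1\mathbb P(|B_s|\ge1)\,ds>0 .
$$

Hence $\mathbb Ee^{-J}\le1-\frac12\mathbb EJ\le e^{-j}$, and the Markov property gives

$$
M_2(z)\le e^{-j\lfloor t/h_2\rfloor}. \tag{15}
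$$

The ratio $h_1/h_2=m_2^{2(1+\alpha)/(3+\alpha)}$ depends only on $m_2$ and $\alpha$. Fix $m_2$ so that $jh_1/h_2\ge4$. By (13)–(15),

$$
\log\frac{\mathbb Ee^{\lambda\mathbf 1^TY^\varepsilon(t,y)}}{\mathbb Ee^{\lambda\mathbf 1^TX^\varepsilon(t,0)}}\le\lambda\mathbf 1^Ty+j-\frac t{h_1}.
$$

Here $1/h_1$ is a positive multiple of $\lambda^{4/(3+\alpha)}$, and $4/(3+\alpha)>1$. The right side is therefore negative for large $\lambda$, and the increasing convex function $e^{\lambda\mathbf 1^Tz}$ violates the order.

3) By Theorem 1, condition (2) holds. Repeat the last step of its proof with the increasing function $-e^{-p^Tz/\varepsilon^2}$ and without the factor $2$. This gives $H_1(x,-p)\ge H_2(y,-p)$, and scaling $p$ reverses the second inequality in (2).

By polarisation, the $(i,j)$ entries of $c_1(x)$ and $c_2(y)$ agree whenever $x\preceq y$, $x_i=y_i$ and $x_j=y_j$. Taking $x=y$ gives $c_1=c_2$. To finish, compare any two points having the same $i$-th and $j$-th coordinates with their componentwise maximum. ∎

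For a single regular diffusion, part 3) and the drift inequality in (2) are the conditions of Herbst and Pitt [2] (see [1, Proposition 2]). A head start therefore does not enlarge the class of such diffusions preserving the $\mathcal F_{\rm d}$-order.

### A. Remarks on Reaction Networks

Consider a network whose stoichiometry matrix $S$ has rank $n$ and columns $S_r$. Assume that its rates $v_r$ are positive and $C^2$ on $(0,\infty)^n$. In a volume $\Omega\ge1$, the chemical Langevin equation [21] has the form (1) with $\varepsilon=\Omega^{-1/2}$.

We truncate it outside a box $I^n$, where $I\subset(0,\infty)$ is any compact interval. Let $\chi:\mathbb R\to(0,\infty)$ be smooth and increasing, equal to the identity on $I$, and constant near $\pm\infty$. Applying $\chi$ to each coordinate, set

$$
f(x)=Sv(\chi(x)),\qquad c(x)=\sum_rv_r(\chi(x))\,S_rS_r^T .
$$

This pair is regular. Denote the resulting process by $X_\Omega(t,x)$.

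**Proposition 3.** Suppose in addition that all rates are increasing. The rate equation $\dot x=Sv(x)$ is monotone on $(0,\infty)^n$ if and only if, for every truncation and every $T$, there is $K$ such that

$$
y\succeq x+K\sqrt{t/\Omega}\;\mathbf 1\quad\Longrightarrow\quad X_\Omega(t,x)\leqq_{\rm icx}X_\Omega(t,y)
$$

for all $\Omega\ge1$ and $0<t\le T$.

*Proof.* Each $\partial_kc$ is a nonnegative combination of the matrices $S_rS_r^T$, so the copositivity condition in Corollary 1 holds automatically. The drift condition holds for every truncation exactly when $\partial_k(Sv)_i\ge0$ on $(0,\infty)^n$ for all $i\ne k$. ∎

**Example 1.** Consider a gene that activates itself, with one reaction for each production and degradation term in

$$
\dot x_1=k_0+\frac{k_1x_2^2}{1+x_2^2}-k_2x_1,\qquad\dot x_2=k_3x_1-k_4x_2,\qquad k_i>0 .
$$

The drift is not convex, so [1, Proposition 3] does not apply. The entry $c_{22}$ depends on $x_1$, so the $\mathcal F_{\rm d}$-order is not preserved. However, the rates are increasing and the system is monotone, so Proposition 3 above gives the $\mathcal F_{\rm icx}$ comparison.

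For networks with repression, monotonicity of the rate equation is not enough. The toggle switch of [1, Example 1] is monotone in the coordinates $(x_1,-x_2)$. For positive parameters, its Langevin equation has $c_{22}=p_4/(1+x_1/p_5)+p_6x_2$ inside the box, which is strictly decreasing in $x_1$. By Corollary 1, all statements of Theorem 1 fail in these coordinates.

## VI. Conclusion and Discussion

For regular diffusions on a bounded time interval, a head start of the size of the noise removes the need for convex coefficients. What remains is a Kamke condition on the drifts and a copositive Kamke condition on the diffusion matrices, and both are necessary. The rate $\varepsilon\sqrt t$ is optimal, and the theorem fails in every class $C^{1,\alpha}$ with $\alpha<1$.

We have not determined the dependence of $K$ on $n$ and $T$. Unbounded or degenerate coefficients are not covered, and in particular neither is the untruncated Langevin equation. It would also be of interest to know whether, for a single diffusion and nearby initial states, the head start can be reduced to $K\varepsilon\sqrt t\,|y-x|$.

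## References

[1] A. Sootla, "On monotonicity and propagation of order properties," arXiv:1503.02557, 2015.

[2] I. Herbst and L. Pitt, "Diffusion equation techniques in stochastic monotonicity and positive correlations," *Probab. Theory Related Fields*, vol. 87, 1991.

[3] M.-F. Chen and F.-Y. Wang, "On order-preservation and positive correlations for multidimensional diffusion processes," *Probab. Theory Related Fields*, vol. 95, 1993.

[4] B. Hajek, "Mean stochastic comparison of diffusions," *Z. Wahrsch. Verw. Gebiete*, vol. 68, 1985.

[5] B. Jourdain and G. Pagès, "Convex ordering of solutions to one-dimensional SDEs," arXiv:2312.09779, 2023.

[6] J. Backhoff, A. Ley and C. Unterberger, "On propagation of (strong-)convexity by real martingale diffusions," arXiv:2612.05905, 2026.

[7] J. Bergenthum and L. Rüschendorf, "Comparison of semimartingales and Lévy processes," *Ann. Probab.*, vol. 35, 2007.

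[8] S. Janson and J. Tysk, "Preservation of convexity of solutions to parabolic equations," *J. Differential Equations*, vol. 206, 2004.

[9] P.-L. Lions and M. Musiela, "Convexity of solutions of parabolic equations," *C. R. Math. Acad. Sci. Paris*, vol. 342, 2006.

[10] A. Müller, "Stochastic ordering of multivariate normal distributions," *Ann. Inst. Statist. Math.*, vol. 53, 2001.

[11] G. Aubrun and I. Nechita, "Stochastic domination for iterated convolutions and catalytic majorization," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, 2009.

[12] T. Fritz, "Characterizing the asymptotic and catalytic stochastic orders on topological abelian groups," arXiv:2004.13655.

[13] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[14] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, 1986.

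[15] S.-J. Sheu, "Some estimates of the transition density of a nondegenerate diffusion Markov process," *Ann. Probab.*, vol. 19, 1991.

[16] E. Calabi, "An extension of E. Hopf's maximum principle with an application to Riemannian geometry," *Duke Math. J.*, vol. 25, 1958.

[17] M. Denuit and A. Müller, "Smooth generators of integral stochastic orders," *Ann. Appl. Probab.*, vol. 12, 2002.

[18] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[19] A. Friedman, *Stochastic Differential Equations and Applications*, vol. 1. Academic Press, 1975.

[20] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[21] D. T. Gillespie, "The chemical Langevin equation," *J. Chem. Phys.*, vol. 113, 2000.
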